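# The Cost of Gain-Independent Estimation over Networks with Noisy Binary Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-square deviation (MSD) of bias-compensated diffusion LMS grows without bound with the gain $\|w^o\|$ of the unknown system. We determine how far this dependence can be removed when the regressors have independent, equiprobable $\pm1$ entries and both noises are Gaussian with known variances. Let $m$ be the minimum mean-square error of one regressor symbol. For $N$ identical nodes, $M\ge2$ taps and $T\to\infty$ samples per node, the asymptotic minimax MSD, maximized over all gains, is

$$\frac{\sigma_v^2}{NT(1-m)}\exp\Big\{\frac{Mm}{3}+O(Mm^2+\log M)\Big\}.$$

Thus the dependence on the gain can be removed, but every estimator pays an exponential price for it. We also construct a diffusion filter of complexity $O(M)$ whose time-averaged MSD, for small step-sizes, has a gain-independent bound with a larger exponent. It tracks a sufficiently slow random walk with bounded time-averaged MSD.

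***Index Terms***— diffusion adaptation, noisy regressor, binary input, minimax lower bound, Fisher information.

## 1 Introduction

Noise in the regression data biases an LMS filter. Abdolee, Champagne and Sayed [1] removed this bias over networks by adding a compensation term to diffusion LMS. The regressor noise still passes through the unknown system, however, so their MSD contains a term proportional to $\sigma_n^2\|w^o\|^2$. This term appears in (28) of [1] and in (62) of the extended analysis [2]. It dominates when the system output is strong relative to the output noise.

For Gaussian regressors, minimax lower bounds show that dependence on $\|w^o\|$ is unavoidable [3, 4]. They do not settle the case of binary regressors, which are common in channel estimation. There, the corrected-score principle [5, 6], extended to discrete covariates in [7], gives unbiased versions of nonlinear updates. It does not say what accuracy is possible when a long regressor contains many unreliable symbols.

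In this work, we show that the minimax MSD for independent binary regressors saturates as the gain increases. We bound the saturation level from both sides at every noise level (Theorem 2). For identical nodes, the two exponents agree to first order in the symbol error $m$, and both are $Mm/3$ to that order. The lower bound applies even to a fusion center that sees all the data. We also give a diffusion filter with a gain-independent MSD bound (Theorem 1). Finally, we show that saturation never occurs for regressors with a density and finite fourth moments (Theorem 3).

The closest information inequality that we know is that of Barletta and Dytso [8]. They bound the location Fisher information of a discrete law in Gaussian noise through its order-two Rényi entropy. The exponent in our lower bound is two thirds of the conditional order-two entropy of a regressor given its noisy copy. The factor $2/3$ relies on the product structure of that conditional law. We use corrected scores [5–7] and characteristic-function statistics [9] as tools.

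**Notation:** All data are real, regressors are row vectors, $\imath=\sqrt{-1}$, and $M\ge2$. We write $a\lesssim b$ if $a\le M^Cb$ for an absolute constant $C$.

## 2 Stand-Alone Filtering with Binary Regressors

A single filter observes

$$d=uw^o+v,\qquad z=u+n, \tag{1}$$

where $u$ is uniform on $\{\pm1\}^M$, $n\sim\mathcal N(0,\sigma_n^2I_M)$ and $v\sim\mathcal N(0,\sigma_v^2)$. These variables are independent, and the variances are positive and known. Define

$$\lambda_j=z_j/\sigma_n^2,\qquad t_j=\mathrm E[u_j\mid z_j]=\tanh\lambda_j,\qquad \rho^2=\mathrm Et_j^2,\qquad y_j=t_j/\rho^2 .$$

The symbol error is $m=1-\rho^2=\mathrm E\,\mathrm{sech}^2\lambda_j\in(0,1)$. Symmetry and the identity $\mathrm Et_ju_j=\rho^2$ give

$$\mathrm E[y_j\mid u]=u_j,\qquad \mathrm E[y_j^2\mid u]=\rho^{-2},\qquad |y_j|\le\rho^{-2}. \tag{2}$$

For a frequency $\omega$ and a current estimate $w$, consider the update vector $g$ with entries

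$$g_j=\mathrm{Im}\Big\{e^{\imath\omega d}\,(y_j\cos\omega w_j-\imath\sin\omega w_j)\prod_{l\ne j}(\cos\omega w_l-\imath y_l\sin\omega w_l)\Big\}. \tag{3}$$

All $M$ entries can be computed in $O(M)$ operations by forward and backward partial products. Since (3) is affine in each $y_l$, (2) yields

$$\mathrm E[g\mid u,v]=u^T\sin\big(\omega(d-uw)\big),\qquad \mathrm Eg_j^2\le\rho^{-2M},\qquad |g_j|\le\rho^{-2M}. \tag{4}$$

Thus $g$ is an unbiased copy of an update that uses the clean regressor, and its bounds involve neither $w$ nor $w^o$.

## 3 Gain-Independent Diffusion Strategy

Consider $N$ nodes whose data $\{d_k(i),z_{k,i}\}$ obey (1) with variances $\sigma_{n,k}^2$ and $\sigma_{v,k}^2$. As in [1], the regressors and noises are independent over time and space. A subscript $k$ marks the constants of node $k$.

In Sections 3 and 4 the parameter may drift. The data at time $i$ are generated by $w^o_{i-1}$, where

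$$w_i^o=w_{i-1}^o+q_i .$$

Here $w_0^o$ is any fixed vector. The $q_i$ are i.i.d. zero-mean Gaussian vectors, independent of the regressors and noises, with $\mathrm E\|q_i\|^2=\sigma_q^2\ge0$.

Let $A=[a_{\ell,k}]$ be a primitive nonnegative matrix supported on the neighborhoods $\mathcal N_k$, with $A^T\mathbf 1=\mathbf 1$. Let $Ap=p$ with $\mathbf 1^Tp=1$, and fix $\bar\sigma\ge\max_k\sigma_{v,k}$.

> **Algorithm 1** Gain-independent diffusion
>
> Start from $w_{k,0}=0$. At time $i$, node $k$ draws $\omega$ as the absolute value of a fresh $\mathcal N(0,\bar\sigma^{-2})$ variable. It computes $g_{k,i}$ from (3) using its own data and $w=w_{k,i-1}$, and sets
>
> $$\psi_{k,i}=w_{k,i-1}+\mu\bar\sigma g_{k,i},\qquad w_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell,k}\psi_{\ell,i}.$$

For comparison, the filter of [1] without measurement sharing uses the update $z^T(d-zw)+\sigma_n^2w$. Its centered quadratic part in $n$ is $-(n^Tn-\sigma_n^2I_M)w$. This part is orthogonal to all other terms and has mean square $(M+1)\sigma_n^4\|w\|^2$. For any positive constant step-sizes, there is therefore a $b>0$ such that the total MSD $\eta_i$ of that filter satisfies

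$$\eta_i\ge b\sum_k\mathrm E\|w_{k,i-1}\|^2\ge b\Big(\frac N2\big(\|w_0^o\|^2+(i-1)\sigma_q^2\big)-\eta_{i-1}\Big).$$

Its time-averaged MSD is thus unbounded in the gain, and it grows at least linearly in time if $\sigma_q>0$.

## 4 Performance Analysis

We rescale $d$, $w^o$ and $q_i$ so that $\bar\sigma=1$. In this section $D$ denotes constants that depend only on $M$, $A$ and the $\rho_k$.

### 4.1 Behavior of the Mean Update

By (4), the mean update of node $k$ at error $x=w^o-w$ is $\bar g_k(x)=\mathrm E[u^T\xi_k(ux)]$, where

$$\xi_k(a)=\sqrt{2/\pi}\int_0^\infty e^{-b^2\omega^2}\sin(\omega a)\,d\omega,\qquad b^2=\frac{1+\sigma_{v,k}^2}{2}\le1 .$$

This is Dawson's integral. With $\tau=|a|/(2b)$,

$$a\,\xi_k(a)=\sqrt{\tfrac2\pi}\;2\tau\int_0^\tau e^{t^2-\tau^2}dt\ge\sqrt{\tfrac2\pi}\,(1-e^{-2\tau^2})\ge\sqrt{\tfrac2\pi}\,\frac{a^2}{2+a^2},$$

where we used $t^2-\tau^2\ge-2\tau(\tau-t)$. Also, $|\xi_k(a)|\le\min\{1,|a|\}$. We have $\mathrm E(ux)^2=\|x\|^2$ and $\mathrm E(ux)^4\le3\|x\|^4$, so the Cauchy–Schwarz inequality gives

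$$x^T\bar g_k(x)\ge\frac{\kappa\|x\|^2}{1+\|x\|^2},\qquad \|\bar g_k(x)\|\le\min\{1,\|x\|\},\qquad \kappa=\tfrac13\sqrt{2/\pi}. \tag{5}$$

In particular, the mean update vanishes only at $w^o$.

### 4.2 Mean-Square Performance

The centroid $\bar w_i=\sum_kp_kw_{k,i}$ moves by $\mu\sum_kp_kg_{k,i}$ at time $i$. The updates are bounded, and $A^i\to p\mathbf 1^T$ geometrically. Hence

$$\|w_{k,i}-\bar w_i\|\le D\mu . \tag{6}$$

Condition on the past, and put $x=w_{i-1}^o-\bar w_{i-1}$ and $\Delta=q_i-\mu\sum_kp_kg_{k,i}$. For $V(x)=(1+\|x\|^2)^2$,

$$V(x+\Delta)-V(x)\le4(1+\|x\|^2)x^T\Delta+(2+10\|x\|^2)\|\Delta\|^2+2\|\Delta\|^4. \tag{7}$$

The local error $x_k$ is within $D\mu$ of $x$, and the derivative of $r^2/(1+r^2)$ is at most $2\min\{1,r\}$. Therefore (5) implies

$$x^T\bar g_k(x_k)\ge\frac{\kappa\|x\|^2}{1+\|x\|^2}-D\mu\min\{1,\|x\|+\mu\}.$$

Let $\nu=M\sum_kp_k^2\rho_k^{-2M}$. Using (4), (5) and the conditional independence of the updates, we obtain

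$$\begin{aligned}
4(1+\|x\|^2)\,x^T\mathrm E\Delta&\le-4\kappa\mu\|x\|^2+D\mu^2(\|x\|^2+\|x\|+\mu),\\
\mathrm E\|\Delta\|^2&\le\sigma_q^2+\mu^2\nu+D\mu^2\min\{1,\|x\|^2+\mu^2\},\\
\mathrm E\|\Delta\|^4&\le D(\sigma_q^4+\mu^4).
\end{aligned}$$

Now $4\kappa>1.06$ and $D\mu^2\|x\|\le0.03\mu\|x\|^2+9D^2\mu^3$. When $\mu$ and $\sigma_q^2/\mu$ are small enough, the conditional mean of (7) is thus at most

$$-\mu\|x\|^2+2.5(\sigma_q^2+\mu^2\nu).$$

We take expectations and sum over time. By (6), $\|x_k\|^2\le1.1\|x\|^2+D\mu^2$. Undoing the scaling proves the following result.

**Theorem 1.** *Under the model of Section 3, there is a $\mu_0>0$, depending only on $M$, $A$ and the $\sigma_{n,k}$, with the following property. If $0<\mu\le\mu_0$ and $\sigma_q^2\le\mu_0\mu\bar\sigma^2$, then for every $w_0^o$ and every node $k$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathrm E\|w_i^o-w_{k,i}\|^2\le3\mu\bar\sigma^2M\sum_{\ell=1}^N\frac{p_\ell^2}{(1-m_\ell)^M}+\frac{3\sigma_q^2}{\mu}. \tag{8}$$

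The gain is absent from (8), but an exponential in $M$ has appeared. We next determine how much of it is necessary.

## 5 Performance Limits

Let $w^o$ be constant, and define

$$\mathcal V(R)=\liminf_{T\to\infty}\;T\inf_{\hat w}\sup_{\|w^o\|\le R}\mathrm E\|\hat w-w^o\|^2,\qquad \mathcal V(\infty)=\sup_{R<\infty}\mathcal V(R).$$

The infimum is over all estimators that use $T$ samples from every node. The bounds will involve

$$\alpha=1-\frac m2,\qquad \gamma=\Big(\frac{1+\rho}2\Big)^2,\qquad r=\frac{1-\rho}{1+\rho}.$$

These constants satisfy $\alpha/\gamma=1+r^2$ and $r\le m$.

### 5.1 Reduction to Fisher Information

The score of one node is $\sigma_v^{-2}\mathrm E[u^Tv\mid z,d]$. Let $F_k(w)$ be its covariance at $w^o=w$, and let $F=\sum_kF_k$. This matrix is continuous in $w$, and Section 5.2 shows that it is nonsingular.

The local asymptotic minimax theorem [10, Thm. 8.11] applies to models that are differentiable in quadratic mean with nonsingular information. It gives $\mathcal V(R)\ge\mathrm{Tr}\,F(w)^{-1}$ whenever $\|w\|<R$.

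The standard one-step estimator gives the converse. Average $z_{1,i}^Td_1(i)$ over the first $T_0=\lceil T^{3/4}\rceil$ samples, and project the result onto the ball of radius $R$. This estimate $w'$ satisfies $\mathrm E\|w'-w^o\|^4=O(T^{-3/2})$ uniformly on the ball. Add to $w'$ the average of $F(w')^{-1}s(w')$ over the remaining samples, where $s$ is the network score.

On the ball, $\|s\|=O(1+\sum_k|d_k|)$, and the data density is a finite Gaussian mixture. Hence the first two moments of $F(w')^{-1}s(w')$ have uniformly bounded first and second derivatives in $w^o$. At $w^o=w'$, its mean is zero, the Jacobian of its mean is $I_M$, and its covariance is $F(w')^{-1}$. Given $w'$, the MSD is therefore at most

$$O(\|w'-w^o\|^4)+\frac{\mathrm{Tr}\,F(w')^{-1}+O(\|w'-w^o\|)}{T-T_0}.$$

Consequently the limit defining $\mathcal V(R)$ exists, and

$$\mathcal V(R)=\max_{\|w\|\le R}\mathrm{Tr}\,F(w)^{-1}. \tag{9}$$

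### 5.2 Information Retained at Every Gain

Fix a node $k$, a vector $w$ and an index $j$. Rescale so that $\sigma_v=1$. For a complex statistic $S$ and a direction $h$, the Cramér–Rao inequality reads

$$|\partial_h\mathrm ES|^2\le\mathrm E|S|^2\;h^TF_k(w)h, \tag{10}$$

where the derivative is taken in $w^o$ at $w^o=w$. By (2), the statistic $y_jd$ has mean $w_j^o$ and second moment $\rho^{-2}(1+\|w^o\|^2)$. Hence

$$h^TF_k(w)h\ge\frac{\rho^2h_j^2}{1+\|w\|^2}. \tag{11}$$

For a bound that is free of $w$, put $\phi(x)=1-m\sin^2x$ and $G(\omega)=\prod_{l\ne j}\phi(\omega w_l)$. Define

$$X_\omega=e^{\imath\omega d}(y_j\cos\omega w_j-\imath\sin\omega w_j)\prod_{l\ne j}(\cos\omega w_l-\imath t_l\sin\omega w_l),\qquad S=\int_{\mathbb R}\omega e^{-\omega^2/2}X_\omega\,d\omega .$$

The mean of $X_\omega$ factors over $v$ and the coordinates. The noise $v$ contributes $e^{-\omega^2/2}$, and coordinate $j$ contributes $\imath\sin(\omega(w_j^o-w_j))$. At $w^o=w$, each other coordinate contributes $\phi(\omega w_l)$. Therefore

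$$|\partial_h\mathrm ES|=|h_j|B,\qquad B=\int\omega^2e^{-\omega^2}G(\omega)\,d\omega . \tag{12}$$

The correlation $\mathrm EX_\omega\overline{X_{\omega'}}$ also factors. Coordinate $j$ contributes at most $\rho^{-2}$ in modulus. With $x=\omega w_l$ and $x'=\omega'w_l$, coordinate $l\ne j$ contributes

$$\mathrm E\big[e^{\imath u_l(x-x')}(\cos x-\imath t_l\sin x)(\cos x'+\imath t_l\sin x')\big]=\rho^2+m\cos x\cos x'\cos(x-x')=:\tau .$$

The key identity is

$$\phi(x)\phi(x')\phi(x-x')-\tau^2=\rho^2m^2\sin^2x\,\sin^2x'\,\sin^2(x-x')\ge0. \tag{13}$$

To verify it, write $\phi=\rho^2+m\cos^2$ and expand, using $\rho^2+m=1$ and

$$\cos^2x+\cos^2x'+\cos^2(x-x')=1+2\cos x\cos x'\cos(x-x').$$

Let $b(\omega)=e^{-\omega^2/2}\sqrt{G(\omega)}\le1$, so that $B=\int\omega^2b(\omega)^2d\omega$. By (13) and Young's convolution inequality,

$$\mathrm E|S|^2\le\rho^{-2}\iint|\omega|b(\omega)\,|\omega'|b(\omega')\,b(\omega-\omega')\,d\omega\,d\omega'\le\rho^{-2}B\int b .$$

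Splitting at $|\omega|=\delta$ and applying Cauchy–Schwarz gives $\int b\le2\delta+\sqrt{2B/\delta}$. This equals $3B^{1/3}$ for $\delta=B^{1/3}/2$. From (10) and (12),

$$h^TF_k(w)h\ge\tfrac13\rho^2h_j^2B^{2/3}. \tag{14}$$

It remains to bound $B$. We have $\phi(x)=\gamma|1+re^{2\imath x}|^2$. For $\omega\sim\mathcal N(0,\frac12)$, it follows that

$$\mathrm E\log\phi(\omega w_l)=\log\gamma+2\sum_{a\ge1}(-1)^{a+1}\frac{r^a}{a}e^{-a^2w_l^2}\ge\log\gamma,$$

because the series alternates with decreasing terms. Also, $\mathrm E\log\omega^2=\Gamma'(\frac12)/\Gamma(\frac12)>-2$. Jensen's inequality now gives

$$B=\sqrt\pi\,\mathrm E[\omega^2G(\omega)]\ge\sqrt\pi e^{-2}\gamma^M .$$

Since $(\sqrt\pi e^{-2})^{2/3}>3/8$, we can combine (11) and (14) as follows, restoring the scale.

**Lemma 1.** *For all $w$, $h$, $j$ and $k$,*

$$h^TF_k(w)h\ge\rho_k^2h_j^2\max\Big\{\frac1{\sigma_{v,k}^2+\|w\|^2},\ \frac{\gamma_k^{2M/3}}{8\sigma_{v,k}^2}\Big\}.$$

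### 5.3 Systems That Are Hard to Identify

Draw $w_1,\dots,w_{M-1}$ independently and uniformly from $[0,K]$, and set $w_M=0$. We show that the first $M-1$ taps hide the last one. Fix a node and rescale so that $\sigma_v=1$. Expectations now include $w$, and sums and products run over $j<M$.

Let $f$ be the conditional density of $d$ given $(w,z)$. The pair $(u_M,z_M)$ is independent of the other variables, so

$$\mathrm E[F_k(w)]_{MM}=\rho^2J,\qquad J=\mathrm E\big(\mathrm E[v\mid w,z,d]\big)^2=\mathrm E\int\frac{f'^2}{f}.$$

We will prove that

$$J\lesssim\varepsilon:=K^{-2}+K\alpha^{M-1}. \tag{15}$$

Since $J\le1$, we may assume $K\ge100$ and $\varepsilon<1$. Then $K\le2^M$. We also have

$$\alpha^{M-1}\le\alpha^{2(M-1)/3}=(K^{-2})^{1/3}(K\alpha^{M-1})^{2/3}\le\varepsilon .$$

The plan is to replace $1/f$ by a mixture of exponentials $W$, for which Plancherel's theorem applies. We then show that $1/f\le W$ outside an event of probability $\lesssim\varepsilon$.

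**Step 1: the Laplace transform.** The function

$$Z(\zeta)=\int e^{\zeta x}f(x)\,dx=e^{\zeta^2/2}\prod_j\frac{\cosh(\lambda_j+\zeta w_j)}{\cosh\lambda_j}$$

is entire, with Gaussian decay in vertical strips. For real $a$ and $b$,

$$\frac{|\cosh(\lambda_j+a/2+\imath b)|^2}{\cosh\lambda_j\cosh(\lambda_j+a)}=1-\frac{\cosh a-\cos2b}{2\cosh\lambda_j\cosh(\lambda_j+a)}. \tag{16}$$

The law of $\lambda_j$ is symmetric, and the average of $1/\cosh(\lambda_j\pm a)$ is at least $1/(\cosh\lambda_j\cosh a)$. The mean of (16) is therefore at most $\alpha+(1-\alpha)\cos(2b)/\cosh a$. By independence,

$$\mathrm E\frac{|Z(\theta/2+\imath\omega)|^2}{Z(\theta)}\le e^{-\omega^2}\big(\alpha+(1-\alpha)\beta\big)^{M-1},\qquad \beta=\frac1K\int_0^K\frac{\cos2\omega x}{\cosh\theta x}\,dx .$$

Clearly $\beta\le1$. The second mean value theorem gives $\beta\le1/(2K|\omega|)$, and dropping the cosine gives $\beta\le\pi/(2K|\theta|)$. Moreover, $\alpha+(1-\alpha)/4\le\alpha^{2/3}$ on $[\frac12,1]$, by concavity and a check of the endpoints. Hence

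$$\mathrm E\frac{|Z(\theta/2+\imath\omega)|^2}{Z(\theta)}\le e^{-\omega^2}\times\begin{cases}1&\text{always},\\ \varepsilon&\text{if }|\omega|\ge2/K\text{ or }|\theta|\ge8/K,\\ 2\varepsilon/K&\text{if }|\omega|\ge M/K.\end{cases} \tag{17}$$

The last case uses $\alpha^{M-1}(1+\frac1{2M})^{M-1}\le2\alpha^{M-1}$.

**Step 2: separating the low frequencies.** Put $\Theta=8/K$ and

$$H(\zeta)=\frac1{1+K^{-1}\cos(\zeta/\Theta)}.$$

In the strip $|\mathrm{Re}\,\zeta|\le\Theta$, with $\omega=\mathrm{Im}\,\zeta$, the real part of the cosine is at least $\frac12\cosh(\omega/\Theta)$. So $H$ is analytic there, and

$$|H|\le\bar H(\omega):=\min\{1,4Ke^{-|\omega|/\Theta}\},\qquad |1-H|\le\min\{1,K^{-1}\cosh(\omega/\Theta)\}. \tag{18}$$

Note that $\int\bar H=2\Theta(1+\log4K)\lesssim1/K$. Define

$$f_0(x)=\frac1{2\pi}\int H(\theta+\imath\omega)Z(\theta+\imath\omega)e^{-(\theta+\imath\omega)x}d\omega,\qquad f_1=f-f_0 .$$

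The function $f_0$ is real. By Cauchy's theorem, it does not depend on $\theta\in[-\Theta,\Theta]$. With $\bar s=K\sqrt M$, set

$$W(x)=16\bar s^2\int_{-\Theta}^{\Theta}\frac{e^{\theta x}}{Z(\theta)}\,d\theta .$$

Plancherel's theorem on the line $\zeta=\theta/2+\imath\omega$ gives

$$\int(f'^2+f_1^2)\frac{e^{\theta x}}{Z(\theta)}\,dx=\frac1{2\pi}\int\big(|\zeta|^2+|1-H(\zeta)|^2\big)\frac{|Z(\zeta)|^2}{Z(\theta)}\,d\omega .$$

The bracket on the right is $O(K^{-2})$ for $|\omega|\le2/K$, and it is at most $2+\omega^2$ everywhere. By the three cases of (17), the expectation is $O(K^{-3}+M\varepsilon/K)\lesssim\varepsilon/K$. Integrating over $\theta$ yields

$$\mathrm E\int(f'^2+f_1^2)W\lesssim\varepsilon. \tag{19}$$

**Step 3: a lower bound on $f_0$.** Let $|\theta|\le\Theta$ and $\Lambda=\log Z$. The tilted density $e^{\theta x}f(x)/Z(\theta)$ has mean $x_\theta=\Lambda'(\theta)$ and variance

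$$s_\theta^2=\Lambda''(\theta)=1+\sum_jw_j^2\,\mathrm{sech}^2(\lambda_j+\theta w_j)\le\bar s^2 .$$

Its centered characteristic function $\chi_\theta$ satisfies

$$|\chi_\theta(\omega)|^2\le\prod_j\big(1-\mathrm{sech}^2(\lambda_j+\theta w_j)\sin^2\omega w_j\big).$$

Put $Q(\omega)=\frac12e^{-16}\sum_j\mathrm{sech}^2\lambda_j\,\sin^2\omega w_j$. Since $|\theta w_j|\le8$,

$$|\chi_\theta(\omega)|\le e^{-Q(\omega)},\qquad Q(\omega)\le\omega^2s_\theta^2/2. \tag{20}$$

Let $\omega_0=1/(8K)$. For $|\omega|\ge\omega_0$, the variable $|\omega|w_j$ is uniform on $[0,a]$ for some $a\ge1/8$. It lies within $1/70$ of $\pi\mathbb Z$ with probability at most $\frac2{70}(\frac1\pi+8)<\frac14$. So $\sin^2\omega w_j\ge10^{-4}$ with probability at least $3/4$.

Take the absolute constant $c=2\cdot10^4e^{16}\log3$. Since $3^{-x}\le1-2x/3$ on $[0,1]$,

$$\mathrm Ee^{-cQ(\omega)}\le\Big(1-\frac34\cdot\frac23m\Big)^{M-1}=\alpha^{M-1}\le\varepsilon,\qquad|\omega|\ge\omega_0. \tag{21}$$

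For a small absolute constant $\delta$, to be fixed shortly, let $\mathcal E$ be the event

$$\bar s\int_{|\omega|\ge\omega_0}\bar H(\omega)e^{-Q(\omega)}d\omega\le\delta\qquad\text{and}\qquad e^{-Q(\omega_0)}\le\delta .$$

By (21) and Minkowski's integral inequality, both left-hand sides have $c$-th moment $\lesssim\varepsilon$. Markov's inequality gives $\Pr(\mathcal E^{\mathsf c})\lesssim\varepsilon$. On $\mathcal E$, (20) gives $s_\theta^2\ge128K^2\log(1/\delta)$ for all $|\theta|\le\Theta$.

We use the following estimate [11, Ch. V, Lemma 1]. Suppose that independent centered variables have total variance one, and that their third absolute moments sum to $L$. Then, for $|t|\le1/(4L)$, the characteristic function of their sum is within $16L|t|^3e^{-t^2/3}$ of $e^{-t^2/2}$.

The tilted law is that of a sum of independent two-point variables on $\{\pm w_j\}$ and a unit-variance Gaussian. After normalization, $L\le2K/s_\theta$, so the estimate covers $|\omega|\le\omega_0$. Consider

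$$s_\theta f_0(x_\theta)\frac{e^{\theta x_\theta}}{Z(\theta)}=\frac{s_\theta}{2\pi}\int H(\theta+\imath\omega)\chi_\theta(\omega)\,d\omega. \tag{22}$$

On $\mathcal E$, the right-hand side differs from $1/\sqrt{2\pi}$ by three errors:

- The range $|\omega|\ge\omega_0$ contributes at most $\delta$.
- Replacing $\chi_\theta$ by $e^{-s_\theta^2\omega^2/2}$ on $|\omega|\le\omega_0$, and completing the Gaussian integral, costs $O(K/s_\theta)$.
- Replacing $H$ by $1$ on $|\omega|\le\omega_0$ costs at most $1/K\le0.01$, by (18).

For a small enough absolute $\delta$, (22) is therefore at least $1/4$.

Since $\Lambda''\le\bar s^2$, the integrand defining $W(x_\theta)$ is at least $e^{-1/2}e^{\theta x_\theta}/Z(\theta)$ on an interval of length $1/\bar s$ adjacent to $\theta$. Thus $W(x_\theta)\ge8\bar s\,e^{\theta x_\theta}/Z(\theta)$. We conclude that, on $\mathcal E$,

$$f_0(x)W(x)\ge2\qquad\text{for all }x\in[x_{-\Theta},x_\Theta]. \tag{23}$$

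**Step 4: the exceptional outputs.** Chernoff's bound and the convexity of $\Lambda$ give

$$\Pr(d>x_\Theta\mid w,z)\le Z(\Theta)e^{-\Theta x_\Theta}\le Z(\Theta/2)^2/Z(\Theta).$$

By (17), the right-hand side has mean at most $\varepsilon$. The same argument applies to $d<x_{-\Theta}$.

Let $\mathcal B=\{f(d)W(d)<1\}$. Wherever (23) holds and $fW<1$, we have $|f_1|W>1$, and so $f<1/W<f_1^2W$. By (19),

$$\Pr(\mathcal B)\le\Pr(\mathcal E^{\mathsf c})+2\varepsilon+\mathrm E\int f_1^2W\lesssim\varepsilon .$$

Outside $\mathcal B$ we use $1/f\le W$, and on $\mathcal B$ we use the conditional Jensen inequality. This gives

$$J\le\mathrm E\int f'^2W+\mathrm E[v^2\mathbf 1_{\mathcal B}]\le\mathrm E\int f'^2W+4M\Pr(\mathcal B)+e^{-M}\,\mathrm E\big[v^2e^{v^2/4}\big].$$

The last term is at most $3e^{-M}\le3\varepsilon$, which proves (15). Restoring the scale, we have the following bound.

**Lemma 2.** *For every $K>0$, the random system above satisfies, at every node,*

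$$\mathrm E[F_k(w)]_{MM}\lesssim\rho_k^2\big(K^{-2}+K\sigma_{v,k}^{-3}\alpha_k^M\big).$$

### 5.4 Minimax MSD of the Network

Let $\varrho=\sum_k\rho_k^2$, and define

$$P_-=\Big(\frac1\varrho\sum_k\frac{\rho_k^2\alpha_k^M}{\sigma_{v,k}^3}\Big)^{-2/3},\qquad P_+=\Big(\frac1\varrho\sum_k\frac{\rho_k^2\gamma_k^{2M/3}}{\sigma_{v,k}^2}\Big)^{-1}.$$

Suppose $R\ge\max_k\sigma_{v,k}$. For $\|w\|\le R$, summing Lemma 1 over the nodes gives

$$h^TF(w)h\ge\frac{\varrho h_j^2}{8\min\{R^2,P_+\}}.$$

Taking $h$ to be the $j$-th column of $F(w)^{-1}$ shows that $[F(w)^{-1}]_{jj}\le8\min\{R^2,P_+\}/\varrho$.

In the other direction, apply Lemma 2 with $K^2=\min\{R^2/M,P_-\}$. Every realization has $\|w\|\le R$, and

$$\mathrm E[F(w)]_{MM}\lesssim\varrho\,(K^{-2}+KP_-^{-3/2})\le2\varrho K^{-2}.$$

Some realization does not exceed this mean, and $\mathrm{Tr}\,F^{-1}\ge1/F_{MM}$. Together with (9), these bounds prove our main result.

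**Theorem 2.** *There is an absolute constant $C$ with the following property. For every network with independent data obeying (1), every $M\ge2$, and every $R$ with $\max_k\sigma_{v,k}\le R\le\infty$,*

$$M^{-C}\min\{R^2,P_-\}\le\varrho\,\mathcal V(R)\le8M\min\{R^2,P_+\}.$$

*In particular, for $N$ identical nodes,*

$$M^{-C}\Big(1-\frac m2\Big)^{-2M/3}\le\frac{N(1-m)}{\sigma_v^2}\,\mathcal V(\infty)\le8M\Big(\frac{2}{1+\sqrt{1-m}}\Big)^{4M/3}. \tag{24}$$

*Both bounds in (24) are $\exp\{Mm/3+O(Mm^2+\log M)\}$, with absolute implied constants.*

The ratio of the two exponentials in (24) is $(1+r^2)^{2M/3}\le e^{2Mm^2/3}$. The bounds therefore agree up to a polynomial in $M$ whenever $m\le M^{-1/2}$. Cooperation among identical nodes divides the minimax MSD by $N$ and leaves the exponent unchanged.

### 5.5 Regressors with a Density

Now let the regressor of each node have a Lebesgue density and finite fourth moments. The complete data $(u,z,d)$ form a model that is differentiable in quadratic mean. Discarding $u$ preserves this property and gives the score of Section 5.1 [10, Sec. 25.5.2]. Applying (10) to the entries of $z^Td$, whose mean is $\mathrm E[u^Tu]\,w^o$, shows that $F$ is nonsingular.

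Take $w=Ke_1$, where $e_1$ is the first basis vector, and put $u'=u+ve_1^T/K$. Then $d=Ku'_1$. If $f$ now denotes the joint density of $(u,z)$, the identity $\mathrm Ev=0$ gives

$$\mathrm E\big|\mathrm E[v\mid u',z]\big|\le\mathrm E\Big[|v|\,\big\|f(\cdot-ve_1^T/K,\cdot)-f\big\|_{L^1}\Big].$$

The right-hand side tends to zero as $K\to\infty$, because translation is continuous in $L^1$. Hence

$$\mathrm E[uv\mid u',z]=u'\,\mathrm E[v\mid u',z]-e_1^T\,\mathrm E[v^2\mid u',z]/K\longrightarrow0$$

in probability. These are conditional expectations of one square-integrable vector, so their squared norms are uniformly integrable and the convergence holds in mean square. Conditioning further on $(z,d)$ gives $F_k(Ke_1)\to0$. The local asymptotic minimax theorem then yields the following.

**Theorem 3.** *If the binary regressors in (1) are replaced, at every node, by regressors with a density and finite fourth moments, then $\mathcal V(\infty)=\infty$. This holds even if the densities are known.*

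## 6 Numerical Results

The table evaluates the coefficients of $M$ in the exponents of (24) and (8).

| $m$ | Lower bound, $-\frac23\log\alpha$ | Upper bound, $-\frac23\log\gamma$ | Bound for Algorithm 1, $-\log(1-m)$ |
|---|---|---|---|
| 0.02 | 0.00670 | 0.00672 | 0.0202 |
| 0.05 | 0.01688 | 0.01699 | 0.0513 |
| 0.20 | 0.07024 | 0.07231 | 0.2231 |
| 0.50 | 0.19179 | 0.21113 | 0.6931 |

The two minimax exponents differ by less than 3% at $m=0.2$, and their ratio tends to two as $m\to1$. The constant $C$ produced by our proof is very large, so the lower bound describes growth in $M$ and is not a numerical estimate for short filters.

## 7 Conclusion

For independent binary regressors in known Gaussian noise, the gain-dependent term in the MSD of bias-compensated diffusion LMS can be removed. For identical nodes, the optimal price is $\exp\{Mm/3+O(Mm^2+\log M)\}$, apart from a factor $1/(1-m)$.

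Two gaps remain. The exact exponent at a fixed noise level is known only to lie between the bounds in (24). Also, the upper bound in (24) is achieved by a centralized likelihood step, while the exponent proved for the $O(M)$ diffusion filter is about three times larger for small $m$.

## 8 References

[1] R. Abdolee, B. Champagne, and A. H. Sayed, "A diffusion LMS strategy for parameter estimation in noisy regressor applications," in *Proc. EUSIPCO*, 2012.

[2] R. Abdolee and B. Champagne, "Diffusion LMS strategies in sensor networks with noisy input data," *IEEE/ACM Trans. Netw.*, vol. 24, 2016. arXiv:1507.05154.

[3] P.-L. Loh and M. J. Wainwright, "Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression," in *Proc. IEEE ISIT*, 2012.

[4] A. Belloni, M. Rosenbaum, and A. B. Tsybakov, "Linear and conic programming estimators in high-dimensional errors-in-variables models," *J. Roy. Statist. Soc. B*, vol. 79, 2017. arXiv:1408.0241.

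[5] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, 1989.

[6] T. Nakamura, "Corrected score function for errors-in-variables models: Methodology and application to generalized linear models," *Biometrika*, vol. 77, 1990.

[7] K. Akazawa, N. Kinukawa, and T. Nakamura, "A note on the corrected score function adjusting for misclassification," *J. Japan Statist. Soc.*, vol. 28, 1998.

[8] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726, 2026.

[9] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *J. Roy. Statist. Soc. B*, vol. 43, 1981.

[10] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[11] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
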